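# On Thompson Sampling for Dose-Finding When the MTD Is on Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which doses Thompson Sampling gives by mistake when the toxicity of the maximum tolerated dose (MTD) equals the target. Aziz, Kaufmann and Riviere exclude this case from their lower bound, yet it covers seven of their nine phase I scenarios. For their logistic design and any increasing on-target curve, logistic or not, we prove that every wrong dose, including the most toxic, almost surely receives $\Theta(\log n)$ of the first $n$ patients. On each side of the MTD, these patients are spread by an inverse-square law that does not depend on the true toxicities. The cause is the prior on the slope. With a Gamma prior of shape $a\ge1$, the number of mistakes has order $\log n$ if $a<2$, has order $\log\log n$ if $a=2$, and is finite if $a>2$. For independent uniform priors, the true constant on target is half the known upper bound.

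## 1. Introduction

A phase I trial looks for the dose whose toxicity probability is nearest to a target $\theta$, while giving other doses to as few patients as possible. Aziz, Kaufmann and Riviere (2021), henceforth AKR, proposed Thompson Sampling (TS) for this task. For independent uniform priors they proved a logarithmic bound on sub-optimal allocations, with a matching lower bound provided that no dose has toxicity exactly $\theta$. For practical use they turned to a two-parameter logistic model, which they studied by simulation.

Their tables contain an oddity. In Scenario 1, dose 1 is on target and doses 2 to 6 are increasingly toxic. Logistic TS gives these five doses to 18.8, 6.3, 2.3, 1.0 and **4.6** percent of the patients. The worst dose is used over four times as often as the second worst. One would expect this to be a small-sample effect, since evidence against dose 2 is also evidence against every higher dose. We show that the effect is permanent, compute it, and find the feature of the prior that produces it.

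The theory of model-based dose-finding is mostly about consistency. The continual reassessment method converges under conditions on the true curve (Shen and O'Quigley, 1996; Cheung and Chappell, 2002). No design can make finitely many mistakes on every increasing curve (Azriel, Mandel and Rinott, 2011). O'Quigley and Conaway (2010) note that a two-parameter model is saturated once allocation settles on two doses, an idea that also underlies our Appendix B.

For TS, Gopalan, Mannor and Mansour (2014) give logarithmic bounds in well-specified models with finitely supported priors. Dai, Chen and Qian (2026) study misspecification with finitely many candidate models. Almost sure allocation constants are known for Gaussian TS (Fan and Glynn, 2022) and for a variant that handles unimodality (Wang, 2026). Bounded regret is possible when the optimal mean is known, and in some structured problems (Bubeck, Perchet and Rigollet, 2013; Lattimore and Munos, 2014; Garivier, Ménard and Stoltz, 2019). To our knowledge, none of these works determines the allocation of TS on target, where the constants differ from those of Lai and Robbins and depend on the prior.

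Section 2 gives the model. Section 3 treats independent priors, and Section 4 states the main results. Section 5 returns to AKR's tables. The theorems are proved in the appendices.

## 2. On-Target MTD Identification as a Bandit Problem

There are $K\ge2$ doses with toxicity probabilities $0<p_1<\dots<p_K<1$. Patient $t$ receives dose $D_t$ and has a toxicity with probability $p_{D_t}$. After $t$ patients, $N_k(t)$ have received dose $k$, and $S_k(t)$ of these had a toxicity. Let $\mathcal F_t$ be the history of doses and outcomes, and let $q_k(t)=\mathbb P(D_{t+1}=k\mid\mathcal F_t)$.

We write $*$ for the MTD and assume that it is **on target**:
$$p_*=\theta .$$
The design does not know this. A *mistake* is an allocation to any other dose, and $m_t=t-N_*(t)$ is the number of mistakes. The binary relative entropy is denoted by $\mathrm{kl}$.

In each round, TS draws a toxicity vector from the posterior and gives the dose whose drawn toxicity is nearest to $\theta$.

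## 3. Independent Thompson Sampling: Half the Usual Constant

Independent TS puts independent uniform priors on the $p_k$. On target, AKR's Theorem 1 gives $\limsup \mathbb E[N_k(n)]/\log n\le1/\mathrm{kl}(p_k,\theta)$. This is too large by a factor of two.

**Theorem 1.** *On target, Independent TS satisfies, for every $k\ne*$,*
$$\lim_{n\to\infty}\frac{\mathbb E[N_k(n)]}{\log n}=\frac1{2\,\mathrm{kl}(p_k,\theta)} .$$

The draw for the MTD falls within about $t^{-1/2}$ of $\theta$, so a competing draw must hit a shrinking window. The same window has stronger consequences when the model links the doses.

## 4. Logistic Thompson Sampling: An Inverse-Square Law

### 4.1 Algorithm Description

Fix effective doses $u_1<\dots<u_K$ and let $\sigma(z)=1/(1+e^{-z})$. The working model is $\psi_k=\sigma(\beta_0+\beta_1u_k)$. Under the prior, $\beta_0$ is a nondegenerate Gaussian and $\beta_1$ is an independent Gamma variable with shape $a\ge1$ and any rate. AKR's exponential prior is the case $a=1$. The true curve need not belong to the model.

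Put $x_k=u_k-u_*$ and $\ell=\sigma^{-1}(\theta)$. Let $b_k=(x_{k-1}+x_k)/2$, with $b_1=-\infty$ and $b_{K+1}=+\infty$. For $k\neq*$ define
$$w_k=\int_{b_k}^{b_{k+1}}\frac{a\,dx}{|x|^{a+1}},\qquad f_k(\beta)=\mathrm{kl}(p_k,\theta)-\mathrm{kl}\big(p_k,\sigma(\ell+\beta x_k)\big).$$
For a nonnegative vector $N$, let
$$\Phi(N)=\max_{\beta\ge0}\sum_{k\ne*}N_kf_k(\beta).$$
This measures the evidence that the allocation $N$ provides against the flat curve $\psi\equiv\theta$.

### 4.2 The Number of Sub-Optimal Selections

**Theorem 2.** *For every increasing on-target curve, logistic TS satisfies the following almost surely.*

*(i) Let $1\le a<2$. There are deterministic constants $0<c<C$ such that, for **every** $k\ne*$ and all large $n$,*
$$c\log n\le N_k(n)\le C\log n .$$
*If $k$ and $l$ are on the same side of the MTD, then*
$$\frac{N_k(n)}{N_l(n)}\longrightarrow\frac{w_k}{w_l}.$$
*Moreover, $\max_{t\le n}\Phi(N(t))\sim(1-a/2)\log n$.*

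*(ii) If $a=2$, then $N_k(n)/\log\log n\to w_k/\Phi(w)$ for every $k\ne*$.*

*(iii) If $a>2$, then $D_n=*$ for all large $n$.*

Take AKR's prior and equally spaced $u_k$. For $1\le j\le K-*$, the limiting fraction of overdoses that are at least $j$ levels too high is then
$$\frac1{2j-1}.$$
If the top dose is $r\ge2$ levels above the MTD, it is given $r-\frac32$ times as often as the dose below it, however toxic it is.

Here is the reason. A drawn curve crosses $\theta$ at $x=-\alpha/\beta_1$, where $\alpha$ is its logit error at the MTD. As $\alpha$ has order $t^{-1/2}$, a mistake needs a slope of that order. The $O(\log t)$ patients treated at other doses cannot tell such flat curves apart. Their outcomes govern how often a flat curve is drawn, but the prior alone governs its slope. The crossing point therefore has a tail $|x|^{-a}$. For $a=1$, this is the Cauchy tail familiar from ratio estimation (Fieller, 1954).

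Part (iii) gives a simple remedy. A Gamma prior with shape 3 and mean 1 keeps AKR's calibration of the $u_k$ and makes finitely many mistakes on every on-target curve. It is a non-local prior in the sense of Johnson and Rossell (2010).

### 4.3 Exact Constants

**Theorem 3.** *Let $1\le a<2$ and $\rho=1-a/2$.*

*(i) If $*\in\{1,K\}$, then $N_k(n)/\log n\to\rho\,w_k/\Phi(w)$ almost surely for every $k\ne*$.*

*(ii) If $1<*<K$ and the true curve belongs to the model, there are deterministic constants $c_\pm>0$ such that, almost surely, $N_k(n)/\log n$ tends to $c_+w_k$ for $k>*$ and to $c_-w_k$ for $k<*$. They depend on the prior only through $a$, and*
$$c_-\sum_{k<*}w_k\,\mathrm{kl}(p_k,\theta)+c_+\sum_{k>*}w_k\,\mathrm{kl}(p_k,\theta)=\rho .$$

Appendix E expresses $c_\pm$ through the stationary law of an explicit Markov process.

### 4.4 Nearly On-Target Curves

**Corollary 4.** *Suppose that in the trial of size $n$, the value $p_*$ is replaced by $\theta+\delta_n$, with $\delta_n=O(n^{-1/2})$. Then the limits in Theorems 2 and 3 hold in probability, and the bounds in Theorem 2(i) hold with probability tending to one. For $a>2$, $m_n$ is bounded in probability.*

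*Proof.* Under the on-target law, the likelihood ratio of $n$ outcomes at dose $*$ has second moment $(1+\delta_n^2/(\theta(1-\theta)))^n=O(1)$. By Cauchy–Schwarz, an event of $\mathcal F_n$ with on-target probability $\varepsilon$ has probability $O(\sqrt\varepsilon)$ under the perturbed curve. ∎

For $n=36$ and $\theta=0.3$, the standard error $\sqrt{\theta(1-\theta)/n}$ is $0.076$. In all nine of AKR's phase I scenarios, the MTD is within $0.05$ of the target.

## 5. Revisiting the Published Simulations

Five on-target scenarios in AKR's Tables 1–3 have both doses 5 and 6 above the MTD. Their effective doses are the logits of $(0.06,0.12,0.20,0.30,0.40,0.50)$. These determine $w$, so nothing is fitted below.

| Scenario | 1 | 7 | 8 | 4 | 2 |
|---|---|---|---|---|---|
| MTD | 1 | 2 | 3 | 3 | 4 |
| Limit $w_6/w_5$ | 5.0 | 3.2 | 1.8 | 1.8 | 0.5 |
| Reported TS allocation, dose 6 / dose 5 | 4.6 | 2.8 | 2.0 | 2.3 | 1.7 |

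These trials have 36 patients, cohorts and a start-up phase, so the comparison is only indicative. In all five scenarios, the limit overstates the share of overdoses that go to the dose next to the MTD. In Scenario 2 that dose is dose 5, and the ratio is missed. The other four ratios are close to their limits.

## 6. Conclusion

On target, logistic TS keeps testing whether the toxicity curve is flat, and this test sends patients to every dose. The behaviour of the slope prior near zero decides whether the testing ends and how the overdoses are spread.

Our results for the logistic design are almost sure statements, and we do not prove upper bounds in expectation. We also leave open whether the ratio of underdoses to overdoses converges when $a<2$, the MTD is interior and the curve is not logistic. Theorem 2 shows that this ratio stays bounded away from zero and infinity.

## Appendix A. Analysis of Independent Thompson Sampling: Proof of Theorem 1

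In all appendices, the outcomes at each dose are read from an i.i.d. sequence drawn in advance. The letters $c,C$ denote deterministic positive constants that may change from line to line.

Let $\hat p_{k,s}$ and $B_{k,s}$ be the empirical mean and the posterior density of dose $k$ after $s$ observations. The usual bounds on binomial coefficients give
$$e^{-s\,\mathrm{kl}(\hat p_{k,s},x)}\le B_{k,s}(x)\le(s+1)\,e^{-s\,\mathrm{kl}(\hat p_{k,s},x)}.\tag{1}$$
Let $U_j(t)$ be the distance from $\theta$ to the draw for dose $j$.

**Upper bound.** Fix a small $\eta>0$ and put $\varpi_s=\int_{\theta-\eta}^{\theta+\eta}B_{*,s}$. Call a round *bad* if $\min_jU_j(t)>\eta$. As in Agrawal and Goyal (2013), independence of the draws gives
$$\mathbb P(\text{bad}\mid\mathcal F_t)\le\big(1/\varpi_{N_*(t)}-1\big)\,q_*(t).$$
The expected number of bad rounds is thus at most $\sum_s\mathbb E[1/\varpi_s-1]$. Each term is finite, and the following two cases show that the series converges.

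- If $|\hat p_{*,s}-\theta|\le\eta/2$, then (1) and Pinsker's inequality give $1-\varpi_s\le(s+1)e^{-s\eta^2/2}$.
- If $\hat p_{*,s}=i/s>\theta+\eta/2$ and $x\in[\theta+\eta/4,\theta+\eta/2]$, then $\mathrm{kl}(i/s,\theta)-\mathrm{kl}(i/s,x)\ge\mathrm{kl}(x,\theta)\ge\eta^2/8$. Hence $B_{*,s}(x)\ge(s+1)\,\mathbb P(\mathrm{Bin}(s,\theta)=i)\,e^{s\eta^2/8}$. These values of $i$ together contribute at most $(4/\eta)e^{-s\eta^2/8}$ to $\mathbb E[1/\varpi_s]$. The lower tail is symmetric.

Let $\kappa_\eta=\min\{\mathrm{kl}(x',x):|x'-p_k|\le\eta,\ |x-\theta|\le\eta\}$. By Hoeffding's inequality, the number of selections of $k$ made while its empirical mean is more than $\eta$ from $p_k$ has finite expectation. Selecting $k$ in a round that is not bad requires $U_k\le\min(\eta,U_*)$. So (1) gives, for any integer $L\ge1/\kappa_\eta$,
$$\mathbb E[N_k(n)]\le L+C+2(L+1)e^{-L\kappa_\eta}\sum_{t<n}\mathbb E[U_*(t)].\tag{2}$$

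Using $U_*\le1$ in (2) yields $\mathbb E[N_k(n)]=O(\log n)$. Hence $\mathbb P(N_*(t)<t/2)=O(\log t/t)$. When $N_*(t)=s\ge t/2$, the mean and variance of the Beta law give
$$\mathbb E[U_*(t)\mid\mathcal F_t]\le\frac{|S_*(t)-\theta s|+1}{s}+\frac1{\sqrt s}.$$
Doob's maximal inequality now shows that $\mathbb E[U_*(t)]=O(t^{-1/2})$. Take $L=\lceil(\frac12+\eta)\log n/\kappa_\eta\rceil$ in (2), and let $n\to\infty$ and then $\eta\to0$.

**Lower bound.** By Stirling's formula, all posterior densities up to time $n$ are at most $C\sqrt n$ near $\theta$. So for a small $c$, each draw misses $I_n=[\theta-c/\sqrt n,\theta+c/\sqrt n]$ with conditional probability at least $1/2$.

Let $L=\lfloor(\frac12-2\eta)\log n/\mathrm{kl}(p_k,\theta)\rfloor$. By the strong law, with probability tending to one,
$$s\,\mathrm{kl}(\hat p_{k,s},x)\le(\tfrac12-\eta)\log n\quad\text{for all }s\le L\text{ and }x\in I_n .$$
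On this event, (1) gives $q_k(t)\ge cn^{\eta-1}$ whenever $t<n$ and $N_k(t)\le L$. If also $N_k(n)\le L$, then $\sum_{t<n}q_k(t)\mathbf 1\{N_k(t)\le L\}\ge cn^\eta$. This sum has expectation at most $L+1$, so Markov's inequality gives $\mathbb P(N_k(n)\le L)\to0$. Let $\eta\to0$. ∎

## Appendix B. Convergence of Logistic Thompson Sampling

From now on, asymptotic statements hold almost surely. Thresholds, and constants inside $O(\cdot)$, may be random.

We use Lévy's extension of the Borel–Cantelli lemma: a count of adapted events and the sum of their conditional probabilities either both stay bounded, or both diverge with ratio tending to one. Also, for any set $I$ of doses, with $q_I=\sum_{k\in I}q_k$ and $N_I=\sum_{k\in I}N_k$,
$$\sum_tq_I(t)\,e^{-cN_I(t)}<\infty,\tag{3}$$
because the expectation of this sum is at most $\sum_se^{-cs}$.

Reparametrize by $\vartheta=(\alpha,\beta)$, so that $\psi_k=\sigma(\ell+\alpha+\beta x_k)$. The prior density on $\{\beta>0\}$ is $\pi=\beta^{a-1}h(\alpha,\beta)$, where $h$ is continuous and positive on $\{\beta\ge0\}$, and $\pi\le Ce^{-c\beta}$. Let $\Pi_t$ be the posterior.

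Put $G_j=\psi_{j-1}+\psi_j-2\theta$ for $2\le j\le K$. Up to null sets, TS selects dose $k$ on the region $R_k=\{\beta>0,\ G_k<0<G_{k+1}\}$. Conditions involving an undefined $G_j$ are dropped throughout.

**Lemma 5.** *$N_*(t)/t\to1$.*

*Proof.* We first note that if $N_j(t)/t\to1$ for some dose $j$, then for every $\eta>0$, eventually
$$\Pi_t(|\psi_j-p_j|>\eta)\le e^{-ct}.\tag{4}$$
Indeed, let $\mathrm{Ent}$ be the binary entropy. On the set in (4), the log-likelihood is at most $-t(\mathrm{Ent}(p_j)+2\eta^2)+o(t)$. On a small ball around a point with $\psi_j=p_j$ and $\beta>0$, it is at least $-t(\mathrm{Ent}(p_j)+\eta^2)+o(t)$.

Reversing the doses and exchanging the two outcomes preserves the setting, so it suffices to argue above the MTD. Let $\nu_t$ be the second largest of the counts $N_k(t)$.

**Case 1: $\nu_t$ is bounded.** Eventually a single dose $j$ is used. Suppose that $j>*$. The posterior law of $\beta$ given $\psi_j$ then stops changing. The probability it gives to $\{\psi_{j-1}>\theta\}$ is a positive continuous function of $\psi_j\in(\theta,1)$. By (4), $\liminf(1-q_j(t))>0$, which contradicts Lévy's lemma. Hence $j=*$.

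**Case 2: $\nu_t\to\infty$.** We proceed in four steps.

*Step 1: the fitted curve.* Let $\hat\vartheta_t$ maximize the likelihood over $\mathbb R^2$. Let $\bar\vartheta_t$ do the same with $S_k$ replaced by $N_kp_k$, and write $\bar\psi_k=\psi_k(\bar\vartheta_t)$. For large $t$ both maximizers exist and are unique. With $e_k=(1,x_k)^\top$,
$$\sum_kN_k(p_k-\bar\psi_k)\,e_k=0.\tag{5}$$
By the mean value theorem, (5) makes $\bar\vartheta_t$ a weighted least-squares line for the points $(x_k,\sigma^{-1}(p_k)-\ell)$. By Cramer's rule, such a line is a convex combination of the lines through pairs of these points. So $\bar\vartheta_t$ stays in a fixed compact set $\Theta_0\subset\{\beta>0\}$.

Let $\mathcal I=\sum_iN_iv_ie_ie_i^\top$, with $v_i=\psi_i(1-\psi_i)$. Then
$$\det\mathcal I=\sum_{i<l}N_iN_lv_iv_l(x_i-x_l)^2,\qquad \mathcal I^{-1}e_k=\frac{\sum_iN_iv_i(x_i-x_k)(x_i,-1)^\top}{\det\mathcal I}.$$
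On compact parameter sets it follows that
$$\mathcal I\succeq c\nu_t\,\mathrm{Id},\qquad|\mathcal I^{-1}e_k|\le\frac{C}{\max(N_k,\nu_t)},\qquad e_l^\top\mathcal I^{-1}e_k\ge0\ \text{ if }|k-l|\le1.\tag{6}$$
The last inequality holds because no dose lies strictly between $x_k$ and $x_l$.

Move the toxicity counts linearly from $N_kp_k$ to $S_k$. The maximizer then has velocity $\sum_k(S_k-N_kp_k)\mathcal I^{-1}e_k$. By (6) and the strong law, this is $o(1)$ within distance 1 of $\Theta_0$. Hence $\hat\vartheta_t-\bar\vartheta_t\to0$. Similarly,
$$\frac{\partial\bar\vartheta}{\partial N_k}=(p_k-\bar\psi_k)\,\mathcal I^{-1}e_k,\tag{7}$$
so $\bar\vartheta_{t+1}-\bar\vartheta_t\to0$.

*Step 2: posterior concentration.* Along a ray from $\hat\vartheta_t$, let $\varphi(r)$ be the log-likelihood at distance $r$. It is concave, and (6) gives $\varphi'(r)\le-c\nu_t\min(r,1)$. Thus, for fixed $\eta$ and $R$, and any $r_0\in[2\eta,R]$,
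$$\int_{r_0}^\infty e^{\varphi(r)}r\,dr\le Ce^{-c\nu_t}\int_{r_0-2\eta}^{r_0-\eta}e^{\varphi(r)}r\,dr.\tag{8}$$
The prior density is bounded, and it is bounded below near $\Theta_0$. Taking $r_0=2\eta$ and integrating over directions shows that, for each $\varepsilon>0$, eventually
$$\Pi_t(|\vartheta-\bar\vartheta_t|>\varepsilon)\le Ce^{-c\nu_t}.\tag{9}$$

*Step 3: a one-way barrier.* Choose $\gamma>0$ such that $\psi_k-\psi_{k-1}\ge3\gamma$ on $\Theta_0$ for all $k$. Fix $j>*$ and write $\bar G_j=G_j(\bar\vartheta_t)$. Then
$$\bar G_j\le\gamma\quad\Longrightarrow\quad\bar\psi_{j-1}\le\theta-\gamma\le p_{j-1}-\gamma\ \text{ and }\ \bar G_{j-1}\le-2\gamma.\tag{10}$$

Fix a rational $\eta\in(0,\gamma]$ and consider the times at which $\bar G_j\in[\eta/2,\eta]$. At these times, (9) and (10) give $1-q_{j-1}(t)\le Ce^{-c\nu_t}$. Also, (5) and (10) give $\gamma N_{j-1}\le\sum_{k\ne j-1}N_k$, whence $N_{j-1}\le C\nu_t$. So eventually $1-q_{j-1}\le Cq_{j-1}e^{-cN_{j-1}}$ at these times.

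By (3) and Lévy's lemma, dose $j-1$ is selected at all but finitely many of them. By (6), (7) and (10), such a selection decreases neither $\bar\psi_{j-1}$ nor $\bar\psi_j$. Since the steps of $\bar G_j$ tend to zero, if $\bar G_j\ge\eta/2$ at a late enough time, it remains so. Therefore
$$\liminf\bar G_j>0\qquad\text{or}\qquad\limsup\bar G_j\le0 .$$

*Step 4: the second alternative is impossible.* Suppose that it holds for some $j>*$, and take the largest such $j$. By (9) and (10), $N_k=o(t)$ for $k\notin\{j-1,j\}$. Equation (5) implies $\sum_kN_k(p_k-\bar\psi_k)(x_k-x_j)=0$, so by (10),
$$N_{j-1}\le C\sum_{k\notin\{j-1,j\}}N_k.\tag{11}$$
In particular $N_j/t\to1$.

Take a strip $B=\{|\psi_j-p_j|\le\eta_0\}$ with $[p_j-\eta_0,p_j+\eta_0]\subset(\theta,1)$. By (5) and Step 1, it eventually contains $\hat\vartheta_t$. By (4), only finitely many draws fall outside it. Hence the doses above $j$ are used finitely often.

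If $j\ge3$, let $E=B\cap\{\beta>0,\ G_{j-1}\ge0\}$. This set contains the draws in $B$ that select a dose below $j-1$. The set $\Sigma=B\cap\{\beta\ge0,\ G_{j-1}=0\}$ is a compact subset of $\{\beta>0\}$ on which $G_j>0$. Choose $\eta$ such that, within distance $2\eta$ of $\Sigma$, we have $G_j>0$, $G_{j-1}>-\gamma$ and $\pi\ge c$.

Eventually $G_{j-1}(\hat\vartheta_t)\le-\gamma$. On a ray from $\hat\vartheta_t$ that meets $E$, let $r_0$ be the first zero of $G_{j-1}$. Since $B\cap\{\beta>0\}$ is convex, this zero lies in $\Sigma$. So $r_0$ is bounded, $r_0\ge2\eta$, and the segment $[r_0-2\eta,r_0-\eta]$ lies in $R_{j-1}$. Integrating (8) over these rays gives $\Pi_t(E)\le Ce^{-c\nu_t}q_{j-1}(t)$.

By Lévy's lemma, the right side of (11) is therefore $o(N_{j-1})+O(1)$. This is also true when $j=2$. So all counts except $N_j$ are bounded, contradicting $\nu_t\to\infty$.

We conclude that $\liminf\bar G_{*+1}>0$ and, by symmetry, $\limsup\bar G_*<0$. Now (9) gives $q_*(t)\to1$. ∎

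## Appendix C. The Probability of a Mistake

Let $v=\theta(1-\theta)$, $W_t=S_*(t)-\theta N_*(t)$ and $Z_t=W_t/\sqrt{vN_*(t)}$, with $Z_t=0$ while $N_*(t)=0$. The law of the iterated logarithm gives $Z_t^2=O(\log\log t)$.

Put $A(z)=\log(1-\theta+\theta e^z)-\theta z$. Then $A(z)=vz^2/2+O(|z|^3)$ and $A(z)\ge c\min(z^2,|z|)$. The log-likelihood ratio against the flat curve is
$$\Lambda_t(\alpha,\beta)=\alpha W_t-N_*(t)A(\alpha)+\lambda_t(\alpha,\beta),$$
where $\lambda_t$ is the contribution of the $m_t$ mistakes. With $J=-\log\min(\theta,1-\theta)$,
$$\lambda_t(0,0)=0,\qquad\lambda_t\le Jm_t,\qquad|\nabla\lambda_t|\le Cm_t.\tag{12}$$
Define
$$M_t=\int_0^\infty\pi(0,\beta)\,e^{\lambda_t(0,\beta)}\,d\beta .$$
This changes only at mistakes, and $M_{t+1}\le e^JM_t$.

Each $f_k(\beta)=(p_k-\theta)\beta x_k-A(\beta x_k)$ is strictly concave. It satisfies $f_k(0)=0$ and $f_k'(0)>0$, and $f_k(\beta)\le-c\beta$ for large $\beta$. By the strong law,
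$$\lambda_t(0,\beta)=\sum_{k\ne*}N_k(t)f_k(\beta)+\beta\,\big(o(m_t)+O(1)\big),\tag{13}$$
with an error factor that does not depend on $\beta$. Laplace's method then gives
$$\log M_t=\Phi(N(t))+o(m_t)+O(1),\qquad cm_t\le\Phi(N(t))\le Cm_t.\tag{14}$$

Let $\zeta$ be a standard Gaussian variable, and put $g(z)=\mathbb E[(z+\zeta)_+^a]$ and $s_k=\operatorname{sign}x_k$. Since $|\log g(z)|\le C(1+z^2)$, we have $g(\pm Z_t)=t^{o(1)}$.

**Lemma 6.** *Eventually $m_t\le C\log t$. Moreover, with $\kappa=h(0,0)/(av^{a/2})$, for every $k\ne*$,*
$$q_k(t)\sim\kappa\,w_k\,\frac{g(-s_kZ_t)}{t^{a/2}M_t}.\tag{15}$$

*Proof.* **The regions near the flat curve.** Near the origin, $G_j=2v(\alpha+\beta b_j)+O(\alpha^2+\beta^2)$. For fixed $\alpha$, $G_j$ is strictly increasing in $\beta$ if $j>*$, and strictly decreasing if $j\le*$. Also, $G_j(\alpha,0)$ has the sign of $\alpha$.

So for $k\neq*$, the section $\{\beta:(\alpha,\beta)\in R_k\}$ is empty unless $s_k\alpha<0$. In that case, as $\alpha\to0$, it is an interval with endpoints $(1+o(1))|\alpha/b_k|$ and $(1+o(1))|\alpha/b_{k+1}|$. Thus
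$$\int\pi(\alpha,\beta)\mathbf 1_{R_k}\,d\beta=(1+o(1))\,\frac{h(0,0)}a\,w_k\,(-s_k\alpha)_+^a.\tag{16}$$

**A first bound.** Outside $R_*$, we have just seen that $\beta\le C|\alpha|$ when $|\alpha|$ is small. With (12), this gives $\lambda_t\le Cm_t|\alpha|$ on all of $\{\beta>0\}\setminus R_*$. By Lemma 5, on that set,
$$\Lambda_t\le C(W_t^2+m_t^2)/t=o(m_t)+O(\log\log t).$$
For the normalizing integral, keep only $|\alpha|\le1/t$ and a fixed compact interval of slopes on which every $f_k$ is positive. By (12) and (13), $\int e^{\Lambda_t}\pi\ge t^{-1}e^{cm_t-O(1)}$.

Hence eventually $1-q_*(t)\le t^2e^{-cm_t}$. By Lévy's lemma, only finitely many mistakes occur at times when $m_t\ge(4/c)\log t$. This proves the first claim.

**The asymptotic formula.** On $\{|\alpha|>t^{-2/5}\}$ we now have $\Lambda_t\le-ct^{1/5}$. The set $\{\beta>\log^2t\}$ has prior mass at most $Ce^{-c\log^2t}$, and $\Lambda_t\le C\log t$ everywhere. Both sets therefore contribute less than any power of $1/t$ to $\int e^{\Lambda_t}\pi$. The same is true of the contribution of $\{\beta>\log^2t\}$ to $M_t$.

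On the remaining set, uniformly,
$$\Lambda_t=\alpha W_t-\tfrac12vN_*\alpha^2+\lambda_t(0,\beta)+o(1),\qquad\pi(\alpha,\beta)\sim\pi(0,\beta).$$
On its intersection with $R_k$ we have $\beta\le Ct^{-2/5}$, so that $\lambda_t(0,\beta)=o(1)$ by (12).

Let $Q_t=\int_{\mathbb R}\exp(\alpha W_t-\frac12vN_*\alpha^2)\,d\alpha$. Once normalized, this integrand is the density of $(Z_t+\zeta)/\sqrt{vN_*}$. Using (16), we get
$$\int e^{\Lambda_t}\pi\sim Q_tM_t,\qquad\int_{R_k}e^{\Lambda_t}\pi\sim Q_t\,\kappa\,w_k\,N_*^{-a/2}g(-s_kZ_t).$$
Both right sides exceed a fixed power of $1/t$, so the discarded sets and the Gaussian tails are negligible. Divide, and use $N_*\sim t$. ∎

We also need the almost sure central limit theorem with moments (Ibragimov and Lifshits, 1998). If $\tilde Z_s$ are the standardized partial sums of a bounded nondegenerate i.i.d. sequence, and $F$ is continuous with at most quadratic growth, then $(\log n)^{-1}\sum_{s\le n}F(\tilde Z_s)/s\to\mathbb E[F(\zeta)]$ almost surely.

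The sequence $Z_t$ is such a sequence, with one value repeated at each mistake. By Lemma 6, the $i$th mistake eventually occurs after time $e^{ci}$, so the repeated terms have a finite sum. Hence
$$\frac1{\log n}\sum_{t\le n}\frac{F(Z_t)}t\longrightarrow\mathbb E[F(\zeta)].\tag{17}$$

## Appendix D. The Three Regimes: Proof of Theorem 2

**Proof of (iii).** By (14), $M_t$ is bounded away from zero. So (15) gives $q_k(t)\le t^{-a/2+o(1)}$, which is summable when $a>2$.

**The total number of mistakes for $a\le2$.** Let $\Gamma_n=\sum_{t\le n}t^{-a/2}$ and
$$V_n=\sum_{t\le n}t^{-a/2}\sum_{k\ne*}\kappa\,w_k\,g(-s_kZ_t).$$
Then $V_n=\Gamma_n^{1+o(1)}$. For $a<2$ this follows from $g(\pm Z_t)=t^{o(1)}$, and for $a=2$ from (17). By (15),
$$1-q_*(t)\sim(V_t-V_{t-1})/M_t .$$
If $m_t$ were bounded, $M_t$ would be eventually constant and these probabilities would have an infinite sum. Hence $m_t\to\infty$.

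Put $\bar M_n=\max_{t\le n}M_t$. Lévy's lemma and (14) give, eventually,
$$C\log\bar M_n\ge m_n\ge cV_{n-1}/\bar M_n .$$
Conversely, $\sum_t(V_t-V_{t-1})/V_t^{1+\varepsilon}<\infty$ for every $\varepsilon>0$. So only finitely many mistakes occur when $M_t\ge V_t^{1+\varepsilon}$, and $\bar M_n\le e^JV_n^{1+\varepsilon}+O(1)$.

These two bounds show that $\log\bar M_n\sim\log\Gamma_n$. By (14),
$$\max_{t\le n}\Phi(N(t))\sim\log\Gamma_n,\qquad c\log\Gamma_n\le m_n\le C\log\Gamma_n\ \text{ eventually}.\tag{18}$$
The function $\Phi$ is continuous and positively homogeneous, and the counts are nondecreasing. So (18) implies that
$$\text{if }\ \frac{N_k(n)}{N_l(n)}\to\frac{w_k}{w_l}\ \text{ for all }k,l\ne*,\quad\text{then }\ N_k(n)\sim\frac{w_k}{\Phi(w)}\log\Gamma_n.\tag{19}$$

**Proof of (i).** Here $\log\Gamma_n\sim\rho\log n$, with $\rho=1-a/2$. Set
$$Y_t=\log(M_t/\kappa)-\rho\log t,\qquad r_k(y,z)=w_k\,g(-s_kz)\,e^{-y}.$$
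Then (15) reads $q_k(t)\sim r_k(Y_t,Z_t)/t$. For any $L>0$,
$$(Y_{t+1}-L)_+-(Y_t-L)_+\le-\rho\log(1+\tfrac1t)\,\mathbf 1\{Y_t>L+1\}+(J+1)\,\mathbf 1\{D_{t+1}\ne*,\ Y_t>L-J\}.$$
By (17) and Lévy's lemma, the last indicator sums to at most $Ce^{-L}\log n$ for large $n$, with $C$ independent of $L$. Summing the inequality gives
$$\limsup_n\frac1{\log n}\sum_{t\le n}\frac{\mathbf 1\{Y_t>L+1\}}t\le Ce^{-L}.\tag{20}$$
Keep only the times with $Y_t\le L+1$, and apply (17) to $\min(g(-s_k\,\cdot),1)$. This yields
$$\liminf_n\frac1{\log n}\sum_{t\le n}q_k(t)\ge w_k\,e^{-L-1}\big(\mathbb E[\min(g(\zeta),1)]-Ce^{-L}\big).$$
The right side is positive for large $L$. Thus eventually $N_k(n)\ge c\log n$, for every $k\ne*$.

If $s_k=s_l$, then (15) gives $q_k(t)/q_l(t)\to w_k/w_l$. Lévy's lemma transfers this limit to the counts. The other claims of (i) are contained in (18).

**Proof of (ii).** Here $\log\Gamma_n\sim\log\log n$, so it suffices to check the hypothesis of (19). If $*\in\{1,K\}$, it follows from (15) and $m_n\to\infty$.

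Suppose that $1<*<K$, and put $d(z)=g(z)-g(-z)$. By (15) and Lévy's lemma, it is enough to prove that
$$\sum_{t<n}\frac{d(Z_t)}{tM_t}=O(1).\tag{21}$$

The function $d$ is odd, $d'(z)=2\,\mathbb E|z+\zeta|$, and $d''$ and $d'''$ are bounded. Define
$$H(z)=\int_0^\infty\mathbb E\Big[d\big(e^{-r/2}z+\sqrt{1-e^{-r}}\,\zeta\big)\Big]dr .$$
This solves the Ornstein–Uhlenbeck Poisson equation $\frac12H''-\frac z2H'=-d$. Moreover $H(0)=0$, $|H'(z)|\le C(1+|z|)$, and $H''$ and $H'''$ are bounded.

When dose $*$ is given and $N_*(t)=s$, we have $Z_{t+1}=(\sqrt s\,Z_t+\xi)/\sqrt{s+1}$, where $\xi$ is bounded, centred and of unit variance. Otherwise $Z_{t+1}=Z_t$. Let $\Delta_t=H(Z_{t+1})-H(Z_t)$. Taylor's formula and Lemma 6 give, eventually,
$$\mathbb E[\Delta_t\mid\mathcal F_t]=-\frac{d(Z_t)}t+O(t^{-4/3}),\qquad\mathbb E[\Delta_t^2\mid\mathcal F_t]\le\frac{C(1+Z_t^2)}t .$$
So the sum in (21) equals
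$$\sum_{t<n}\frac{\Delta_t-\mathbb E[\Delta_t\mid\mathcal F_t]}{M_t}\;-\;\sum_{t<n}\frac{\Delta_t}{M_t}\;+\;O(1).$$

The first sum is a martingale. There are doses on both sides of the MTD and $g(z)+g(-z)=1+z^2$, so by (15) its conditional variances are eventually at most $C(1-q_*(t))/M_t$. These are summable by (14) and (3). Hence the martingale converges.

The second sum telescopes on each interval on which $m_t=i$. For large $i$, on that interval, (14) gives $M_t\ge e^{ci}$. Up to its right endpoint, (18) gives $|H(Z_t)|=O(\log\log t)=O(i)$. Since $\sum_iie^{-ci}<\infty$, (21) follows. ∎

## Appendix E. Exact Constants: Proof of Theorem 3

Part (i) follows from Theorem 2(i) and (19).

For (ii), write $p_k=\sigma(\ell+\beta^*x_k)$. Every $f_k$ is maximized at $\beta^*$, so $\Phi(N)=\sum_{k\neq*}N_k\,\mathrm{kl}(p_k,\theta)$. Once the limits exist, their positivity and the stated identity follow from Theorem 2(i).

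**The limiting process.** Let $\xi_k$ equal $\log(p_k/\theta)$ with probability $p_k$, and $\log\frac{1-p_k}{1-\theta}$ otherwise. Its mean is $\mathrm{kl}(p_k,\theta)>0$. Consider the process on $\mathbb R^2$ with generator
$$\mathcal LF=-\rho\,\partial_yF+\tfrac12\partial_z^2F-\tfrac z2\partial_zF+\sum_{k\ne*}r_k(y,z)\,\mathbb E\big[F(y+\xi_k,z)-F(y,z)\big].$$
Its second coordinate is an Ornstein–Uhlenbeck process. Its first coordinate drifts downward and jumps at locally bounded rates.

The jumps are bounded and have uniformly positive conditional means, so their partial sums are almost surely bounded below. The rates thus stay bounded on bounded time intervals, and there is no explosion. By localization, the martingale problem for $\mathcal L$ on $C_c^\infty$ is well posed.

Given any path of the second coordinate, the process has positive probability of making a prescribed number of upward jumps before time 1, and none for a prescribed time afterwards. The first coordinate then sweeps downward while the second has a positive density. Hence the process observed at an independent exponential time is irreducible with respect to Lebesgue measure. It has at most one stationary law.

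**The jumps of $Y_t$.** At a mistake with dose $k$, the ratio $M_{t+1}/M_t$ is the average of $\psi_k(0,\beta)/\theta$, or of $(1-\psi_k(0,\beta))/(1-\theta)$, according to the outcome. The average is taken under the density proportional to $\pi(0,\beta)e^{\lambda_t(0,\beta)}$. By (13), this density concentrates at $\beta^*$. So the increment of $Y_t$ is $\xi_k+o(1)$.

**Tightness and uniform integrability.** Let
$$\mu_n=\frac1{\log n}\sum_{t\le n}\frac1t\,\delta_{(Y_t,Z_t)} .$$
Its total mass tends to one. Since the MTD is interior, $\sum_kr_k(y,z)\ge ce^{-y}$. So Lemma 6 and Lévy's lemma give $\limsup_n\mu_n(y<1-L)\le Ce^{-L}$. With (20) and (17), this shows that $(\mu_n)$ is tight.

For $L\ge1$, choose a smooth $F\le0$ that vanishes on $[-L,\infty)$, with $0\le F'\le1$, $|F''|\le2/L$, and $F'=1$ on $(-\infty,-2L]$. Eventually,
$$\mathbb E[F(Y_{t+1})-F(Y_t)\mid\mathcal F_t]\ge(1-q_*(t))\Big(c\,\mathbf 1\{Y_t\le-2L\}-\frac CL\Big)-\frac{\mathbf 1\{Y_t<1-L\}}t,$$
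with $c$ and $C$ independent of $L$. The conditional variances sum to $O(\log n)$, so the martingale part of $F(Y_n)$ is $o(\log n)$. Summing and using $F\le0$, we get
$$\limsup_n\int_{\{y\le-2L\}}r_k\,d\mu_n\le C/L .$$
On $\{y>-2L\}$ we have $r_k\le Ce^{2L}(1+|z|^a)$. Since $a<2$ and $\int z^2d\mu_n\to1$, the function $r_k$ is uniformly integrable under $(\mu_n)$.

**Identification of the limit.** For $F\in C_c^\infty(\mathbb R^2)$, the increment of $F(Y_t,Z_t)$ has conditional mean $(\mathcal LF(Y_t,Z_t)+o(1))/t$ and conditional variance $O(1/t)$. The strong law for martingales gives $\int\mathcal LF\,d\mu_n\to0$. Using a countable dense family of test functions, we find that almost surely every limit point $\mu$ of $(\mu_n)$ satisfies $\int\mathcal LF\,d\mu=0$ for all $F\in C_c^\infty$.

The operator $\mathcal L$ maps $C_c^\infty$ into $C_c$ and satisfies the positive maximum principle. Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) states that such a $\mu$ is then the marginal law of a stationary solution of the martingale problem. So $\mu$ is the unique stationary law of the limiting process, and $\mu_n\to\mu$.

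By Lévy's lemma and uniform integrability, $N_k(n)/\log n\to\int r_k\,d\mu$. This proves (ii), with
$$c_\pm=\int g(\mp z)\,e^{-y}\,d\mu(y,z).$$
The prior enters $\mathcal L$ only through $a$. ∎
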